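# ARCSOGD Can Make $T^{1-o(1)}$ Mistakes on I.I.D. Data Separable with a Margin, but Only $o(T)$

Claude

*Autonomous unpublished manuscript*

***Abstract*—ARCSOGD is a second-order algorithm for cost-sensitive online classification whose regret has been reported to be $O(\sqrt T)$. We study it on i.i.d. examples from the unit ball that are separable with a constant margin, where the Perceptron makes a bounded number of mistakes. For any fixed parameters and every large $T$, we construct such a distribution in the plane on which, with probability $1-\varepsilon$, at least $T/(\log T)^{2+\varepsilon}$ positive examples arrive and ARCSOGD misses all of them. A single distribution forces $T^{1-o(1)}$ mistakes at infinitely many horizons. For a fixed regularization parameter, both results hold in a larger constant dimension for all learning rates above an explicit constant simultaneously. Conversely, on every i.i.d. stream of this kind the expected sum of $1/t$ over the mistake rounds $t$ is finite, so the mistake rate tends to zero almost surely.**

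***Keywords*—Cost-Sensitive Classification; Online Learning; Adaptive Regularization; Lower Bounds**

## I. Introduction

Cost-sensitive online classification deals with streams in which one class is rare and expensive to miss. Zhao, Zhuang, Wu, Li and Hoi [1] proposed ARCSOGD for this task. It preconditions the gradient of an uneven-margin hinge loss by the inverse correlation matrix of the instances that have caused updates. They bound its regret and conclude that the regret is $O(\sqrt T)$. The journal version [2] draws the same conclusion.

That bound contains the largest distance $D_\mu$ between an iterate and the comparator, which the analysis does not control. One might expect this to matter only for adversarial or noisy streams. The experiments in [1] use random orders, and on data with margin $\sigma$ the Perceptron makes at most $1/\sigma^2$ mistakes in any order [3]. We therefore ask how far the guarantees of [1] can be improved when the data are both i.i.d. and separable with a margin.

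We show that, for a fixed regularization parameter, no bound $O(T^c)$ with $c<1$ holds even then. This applies to the regret and to the misclassification cost, and it remains true if the constant may depend on the distribution. The cause is that correcting a score of $-H$ on three nearly parallel instances can make the weights exponentially large in $H$. A rarer group of instances then receives a far worse score, and the process repeats without reducing the margin.

We also prove an upper bound showing that this behavior is close to the worst possible. Averaged over the dyadic horizons up to $T$, the worst-case expected mistake rate lies between $(\log T)^{-2-\varepsilon}$ and $(\log T)^{-1}$, up to constants, for a sufficiently small fixed margin. We do not determine the exact power of the logarithm.

Section II reviews related work. Section III gives the construction and the theorems, Section IV applies them to anomaly detection, and Section V concludes. The proofs are in the Appendix.

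## II. Related Work

Our results bear on two lines of research: cost-sensitive and second-order classification, and the convergence of adaptive gradient methods.

### A. Cost-Sensitive and Second-Order Classification

The first-order algorithms PAUM [4] and CSOGD [5] make a bounded number of mistakes on data with a margin. So does the second-order Perceptron [6]. ARCSOGD takes its covariance update from AROW [7]. It can also be read as the Online Newton Step [8] without projection, applied to a loss that is not exp-concave. A trajectory-dependent distance like $D_\mu$ also appears in the mirror descent analysis of AdaGrad [9].

### B. Convergence of Adaptive Gradient Methods

The closest negative result we know is due to Orabona and Pál [10]. They show that mirror descent with a growing regularizer can have linear or worse regret on an unbounded domain, using adversarially ordered linear losses. The stochastic counterexample for Adam [11] uses a preconditioner that forgets the past. For AdaGrad, Besançon and Le [12] prove divergence of the diagonal method on a generalized smooth function, and Ou and Wang [13] prove a logarithmic loss in the average error under bounded noise. Our losses are i.i.d. and Lipschitz, they all vanish on a common open set, and the preconditioner is monotone.

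Steps of size $1/t$ are known to make stochastic approximation slow [14]. This does not explain our result. A Perceptron with step $1/k$ at its $k$-th update still has a mistake bound independent of $T$, because the usual distance argument needs only that the steps are bounded and have a divergent sum.

Our upper bound uses a Moreau envelope as a potential, an idea of Davis and Drusvyatskiy [15] that was extended to adaptive metrics in [16]. We use a quartic penalty, as in higher-order proximal methods [17]. It allows us to handle an arbitrarily ill-conditioned metric without bounding the iterates.

## III. ARCSOGD on Separable I.I.D. Streams

We first fix the notation, then describe the hard distributions, and finally state the results.

### A. Problem Settings

The examples $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ are i.i.d. Their distribution is *$\sigma$-separable* if, for some unit vector $u$, almost surely $\|x\|\le1$ and $y\,u\cdot x\ge\sigma$.

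The loss is $\ell_t(\mu)=[\rho_t-y_t\,\mu\cdot x_t]_+$, where $\rho_t=\rho>0$ for positive examples and $\rho_t=1$ for negative ones. ARCSOGD has a learning rate $\eta>0$ and a regularization parameter $\gamma>0$. It starts from $\mu_1=0$ and $\Sigma_1=I$ and predicts $\mathrm{sign}(\mu_t\cdot x_t)$. Whenever $\ell_t(\mu_t)>0$, it sets
$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+x_tx_t^\top/\gamma,\qquad \mu_{t+1}=\mu_t+\eta\Sigma_{t+1}y_tx_t .$$

Let $T_p$ and $M_p$ count the positive examples and the false negatives in the first $T$ rounds. The comparator $\max(1,\rho)u/\sigma$ has zero loss, so $Regret=\sum_{t\le T}\ell_t(\mu_t)\ge\rho M_p$.

Put $z_t=y_tx_t$, $w_t=\mu_t/(\eta\gamma)$, $A_t=\gamma\Sigma_t^{-1}$ and $r_t=\rho_t/(\eta\gamma)$. Then $w_1=0$, $A_1=\gamma I$, and
$$\iota_t=\mathbb I_{(z_t\cdot w_t<r_t)},\qquad A_{t+1}=A_t+\iota_tz_tz_t^\top,\qquad w_{t+1}=w_t+\iota_tA_{t+1}^{-1}z_t.\tag{1}$$
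We call a labeled support point $z$ an *atom*, $z\cdot w$ its *score*, and the corresponding $r$ its *threshold*.

The lower bounds cover two regimes, each with a set $\mathcal H$ of learning rates.

- **Regime A.** $\mathcal H=\{\eta\}$ for an arbitrary fixed $\eta>0$, and $d=2$.
- **Regime B.** $\mathcal H=[2+2/\gamma,\infty)$, and $d$ is a constant independent of $T$ and $\eta$.

### B. The Hard Distributions

Let $e_2=(0,1)$, and let $a=(1/2,h)$ with $0\le h\le 1/2$. The *cluster* $C(a,L,\vartheta)$ consists of three equally likely atoms with a common label:
$$z_\xi=a+\xi(\kappa a+\delta e_2),\quad \xi\in\{-1,0,1\},\qquad \kappa=L^{-2},\quad \delta=e^{-\vartheta L/2}.\tag{2}$$

Suppose these atoms start with scores near $-L$. The scores rise only logarithmically in the number of updates. After about $\delta^{-2}$ updates, the matrix $A_t$ distinguishes the three atoms, and the algorithm begins to raise their scores by equal amounts. The atoms lie on a line passing within about $\delta/\kappa$ of the origin, so each unit of score moves $w$ by about $\kappa/\delta$. A tenth of this displacement remains when updates stop.

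We place the next cluster at $a+e_2/L$, where the score is now extremely negative. We make it so rare that it is unlikely to appear before the present cluster has been learned. A small *seed* of negative examples starts the process. Every cluster atom has first coordinate at least $1/3$, so adding clusters does not reduce the margin.

### C. Theoretical Analysis

We begin with a lower bound at each horizon.

**Theorem 1.** *Fix $\gamma>0$, $\varepsilon\in(0,1)$ and one of the two regimes. There is $\sigma>0$ such that, for every sufficiently large $T$, some finitely supported $\sigma$-separable distribution has the following property. With probability at least $1-\varepsilon$, for all $\eta\in\mathcal H$ and all $\rho>0$,*
$$M_p=T_p\ge\frac{T}{(\log T)^{2+\varepsilon}},\qquad Regret\ge\frac{\eta\gamma\,T}{(\log T)^{1+\varepsilon}}.$$

**Remark.** Theorem 1 does not contradict the inequalities of [1], which contain $D_\mu$. It refutes the $O(\sqrt T)$ rate inferred from them.

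Regime B covers the tuning prescribed there, $\eta=D_\mu\sqrt{\mathrm{Tr}(\Sigma_{T+1}^{-1})/(\gamma\log|\Sigma_{T+1}^{-1}|)}$. Its seed consists of $m$ orthonormal instances, with $m$ a large constant. A zero-loss comparator therefore has $D_\mu\ge\|\mu\|\ge\sqrt m$. Any $\eta$ satisfying the tuning equation is then at least $\sqrt{m/\gamma}\ge2+2/\gamma$.

At a small cost in the rate, the distribution can be made independent of $T$.

**Theorem 2.** *Fix $\gamma,\rho>0$, $\varepsilon\in(0,1)$ and one of the two regimes. There are $\sigma>0$, a single $\sigma$-separable distribution, and an infinite set of horizons with the following property. With probability at least $1-\varepsilon$, for all these horizons $T$ and all $\eta\in\mathcal H$,*
$$M_p\ge T/(\log T)^{\log\log T}.$$

In particular, ARCSOGD need not stop making mistakes. The next theorem limits how frequent they can be.

**Theorem 3.** *For all $\eta,\gamma,\rho>0$ and every $\sigma$-separable distribution on $\mathbb R^d$,*
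$$\mathbb E\sum_{t=1}^\infty\frac{\iota_t}{t}\le\frac{3}{\sigma^2}\Big(\frac{\max(1,\rho)}{\eta\gamma}+C_\gamma d\Big),$$
*where $C_\gamma$ depends only on $\gamma$. Hence the number of updates, and so the number of mistakes, is $o(T)$ almost surely.*

**Remark.** By Theorem 2, the weight $1/t$ cannot be replaced by $t^{-c}$ for any $c<1$.

Since $\sum_j2^{-j}\sum_{t\le2^j}\iota_t\le2\sum_t\iota_t/t$, the expected mistake rate averaged over the horizons $2^j\le T$ is $O(1/\log T)$. The distribution in Theorem 1 has positive mass $2(\log T)^{-2-\varepsilon}$, and with probability $1-\varepsilon$ all positives up to round $T$ are missed. Its expected mistake rate is thus $\Omega((\log T)^{-2-\varepsilon})$ at every horizon between $\sqrt T$ and $T$.

## IV. Application to Online Anomaly Detection

In [1], anomaly detectors are evaluated by balanced accuracy. On the event in Theorem 1, ARCSOGD has sensitivity zero, so its balanced accuracy is at most $1/2$. The Perceptron's balanced accuracy on the same streams tends to $1$.

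The choice of $\rho$ does not help. Every positive example is misclassified and triggers the same update whatever $\rho>0$ is. The conclusion therefore holds when $\rho$ is computed from the exact class ratio, and when it is estimated online.

The conclusion also holds for random permutations of a fixed data set. Conditionally on its multiset of values, an i.i.d. sample is uniformly ordered. By averaging, some $\sigma$-separable data set of size $T$ satisfies the bounds of Theorem 1 for a $1-\varepsilon$ fraction of its permutations.

These are asymptotic worst-case statements with very large constants. Our instances have norm at most one, as in the analysis of [1], but are not all normalized to length one, as in its experiments.

## V. Conclusion

On i.i.d. data with a margin, the mistake rate of ARCSOGD tends to zero. For fixed $\gamma$, it need not do so at any polynomial speed, whether $\eta$ is fixed or tuned in $[2+2/\gamma,\infty)$. The exact power of the logarithm remains open. Our lower bounds do not address the diagonal variant or a $\gamma$ that grows with $T$.

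## Appendix

We use two properties of (1).

**(P1)** In coordinates $w=w_0+Pv$ with $P$ invertible, $v$ is updated by the same rule, with $z$ replaced by $P^\top z$ and $A$ by $P^\top AP$.

**(P2)** By the Sherman–Morrison formula, $j$ consecutive updates on one atom $z$ from the state $(w,A)$ move $w$ along $A^{-1}z$. They raise the score of $z$ by $\sum_{i\le j}(1/q+i)^{-1}$, where $q=z^\top A^{-1}z$.

### A. The Effect of One Cluster

Call an atom *old* if it belongs to the seed or to a finished cluster. All atoms have a positive first coordinate. For a planar state $(w,A)$ and $a=(1/2,h)$, put
$$p=\frac{A^{-1}a}{a^\top A^{-1}a},\qquad n=(2h,-1).$$
Then $a\cdot p=1$, $a\cdot n=0$ and $n^\top Ap=0$.

The state is *$(a,H,\G%
amma)$-ready* if $a\cdot w=-H$, $\|w\|\le\Gamma$, $\Gamma^{-1}I\preceq A\preceq\Gamma I$, and every old atom $z$, with threshold $r_z$, satisfies
$$z\cdot w\ge r_z,\qquad z\cdot(w+0.9Hp)\ge r_z+\Gamma^{-1},\qquad z\cdot n\ge\Gamma^{-1}.\tag{3}$$
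Readiness is preserved when $\Gamma$ increases. A sequence of draws $\xi_1,\xi_2,\dots$ is *$L$-balanced* if, for every $j$, each value occurs $j/3\pm Lj^{2/3}$ times among the first $j$ terms.

**Lemma 1.** *Let $L$ be large, $L\le H\le2L$, and $L^{-1/4}\le\vartheta\le1-L^{-1/4}$. Start from an $(a,H,e^{\sqrt L})$-ready state. Present $L$-balanced draws from $C(a,L,\vartheta)$, with threshold $r$, interleaved arbitrarily with old atoms.*

*Then the first $e^{L/2}$ draws are mistakes, and updates cease within $e^{H+O(\sqrt L)}$ draws. With the cluster now counted as old, the final state is $(a+e_2/L,H',e^{3L})$-ready, where*
$$H'=\frac{H-\vartheta L}{10L^3\delta}\big(1+O(L^{-1/4})\big).\tag{4}$$
*The constants, and the required size of $L$, depend only on an upper bound for $r$.*

*Proof:* Let $K$ denote a quantity $e^{O(\sqrt L)}$ that may change from line to line. Since $1/\delta\ge e^{L^{3/4}/2}$, every fixed positive power of $1/\delta$ dominates $K$.

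**Step 1: the trajectory while every draw causes an update.** Suppose for now that all cluster draws cause updates and no old atom does. Write
$$w=w_0+\lambda p+(\nu/\delta)n,$$
where $(w_0,A_0)$ is the initial state. In the coordinates $(\lambda,\nu)$, the atom $z_\xi$ becomes $(1+\kappa'\xi,-\xi)$, with $\kappa'=\kappa+\delta e_2\cdot p=\kappa+O(\kappa^2)$. The initial matrix becomes $\mathrm{diag}(I_0,J)$, with $0<I_0\le K$ and $K^{-1}\le J\delta^2\le K$.

Set $s_i=1+\kappa'\xi_i$ and
$$I_j=I_0+\sum_{i\le j}s_i^2,\qquad c_j=\frac1{I_j}\sum_{i\le j}\xi_is_i,\qquad J_j=J+\sum_{i\le j}\xi_i^2-c_j^2I_j .$$
Solving the $2\times2$ system in (1) gives the increments
$$\Delta\nu_j=\frac{c_js_j-\xi_j}{J_j},\qquad \Delta\lambda_j=\frac{s_j}{I_j}+c_j\Delta\nu_j.\tag{5}$$

We have $|c_j|\le2$ and $J_j=\min_c\big[J+c^2I_0+\sum_{i\le j}(cs_i-\xi_i)^2\big]$. Thus $J_j$ is nondecreasing, has increments $O(1)$, and lies in $[J,J+j]$. Balance and the inequality $j^{2/3}\le J^{-1/3}(J+j)$ give
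$$c_j=\tfrac23\kappa+O(\kappa^2+Kj^{-1/3}),\qquad J_j=(1+O(\kappa))\big(J+\tfrac23j\big).$$

The same inequality gives $c_j\Delta\nu_j=O(\kappa/(I_0+j))$, so $\Delta\lambda_j=(1+O(\kappa))/(I_0+j)$. Summation by parts gives $\sum_{i\le j}\xi_i/J_i=O(LJ^{-1/3})$. Also $\sum_i i^{-1/3}/J_i=O(J^{-1/3})$. Hence, for $1\le j\le e^{3L}$,
$$K^{-1}\le\lambda_j=\log j+O(\sqrt L),\qquad \nu_j=\kappa\big[\log(1+j\delta^2)+O(\sqrt L)\big].\tag{6}$$

We also need a finer lower bound on $\nu_j$. The partial sums of the numerators in (5) satisfy
$$\sum_{i\le j}(c_is_i-\xi_i)=\tfrac23\kappa j+O(\kappa^2j+Kj^{2/3})\ge\kappa j/2-K.$$
Summing by parts against the nonincreasing weights $1/J_i$ yields
$$\nu_j\ge\frac{\kappa j}{2(J+j)}-\frac KJ.\tag{7}$$

**Step 2: old atoms cause no updates.** If $1\le j\le\delta^{-3/2}$, then $K^{-1}\le\lambda_j\le0.9H$ by (6), and $\nu_j/\delta\ge-K\delta$ by (7). Interpolating in (3), every old score is at least $r_z+K^{-1}-K\delta>r_z$.

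If $j>\delta^{-3/2}$, then (7) gives $\nu_j/\delta\ge\delta^{-1/3}$. By the last condition in (3),
$$|\lambda|\le K\ \text{ and }\ \nu/\delta\ge\delta^{-1/3}\quad\Longrightarrow\quad z\cdot w\ge r_z+1\ \text{ for every old }z.\tag{8}$$
By induction, Step 1 describes the true trajectory until a cluster score reaches $r$.

**Step 3: the first score reaches $r$.** Put $\alpha=a\cdot w$ and $\beta=(\kappa a+\delta e_2)\cdot w$, so that $z_\xi$ has score $\alpha+\xi\beta$. For $|\lambda|\le K$,
$$\alpha=\lambda-H,\qquad\beta=\kappa\alpha-\nu+O(K\delta).\tag{9}$$
By (6), $|\beta_j|=O(1/L)$, and the first $e^{L/2}$ draws have negative scores.

Let $N$ be the first $j$ with $\alpha_j+|\beta_j|\ge r$. Then $\log N=H+O(\sqrt L)$, and the last increments of $\alpha$ and $\beta$ are $O(1/N)$. Therefore
$$(\alpha_N-r,\beta_N)=(-b,-b)+O(1/N),\qquad b=\kappa\big(H-\vartheta L+O(\sqrt L)\big).\tag{10}$$
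In particular, $L^{-5/4}/2\le b\le3/L$ and $\kappa/b=O(L^{-3/4})$.

**Step 4: the remaining updates.** In the coordinates $(\alpha-r,\beta)$, the atom $z_\xi$ becomes $(1,\xi)$. The matrix $A_0$ becomes one of norm at most $K/\delta^2\le bN$. By balance, throughout the next $O(bN)$ updates the current matrix is
$$G=N\big(\mathrm{diag}(1,\tfrac23)+O(b)\big).\tag{11}$$
Each update therefore adds $N^{-1}\big((1,\tfrac32\xi)+O(b)\big)$.

We compare this with an ideal process that starts at $(-b,-b)$, sees the same draws, and adds exactly $N^{-1}(1,\frac32\xi)$ at each of its updates. It updates on $\xi\in\{0,1\}$ for $\lfloor3bN/2\rfloor$ draws, and then only on $\xi=1$ for $\lfloor3bN/10\rfloor$ draws. By balance, it follows to within $O(b^2)$ the polygon
$$(-b,-b)\ \longrightarrow\ (0,-b/4)\ \longrightarrow\ (b/10,-b/10).$$
On each segment, the atoms that update the ideal process have scores at most $r$, and the others have scores at least $r$.

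Measure distance in the norm $(v_1^2+\frac23v_2^2)^{1/2}$. The associated inner product of $(1,\frac32\xi)$ with the difference of two states is the difference of their scores on $z_\xi$. If exactly one process updates, its score is at most the other's plus $O(b^2)$. The two states also remain within $O(b)$ of each other, since each moves $O(1/N)$ per draw.

It follows that their squared distance increases by $O(b^2/N)$ per draw. The true state thus follows the polygon to within $O(b^{3/2})$.

At the end, only $z_1$ can still have score below $r$. Each update on it raises that score by at least $2/N$. After $O(b^{3/2}N)$ further updates, which occur by draw $2N$, all cluster scores are at least $r$ and
$$(\alpha-r,\beta)=(b/10,-b/10)+O(b^{3/2}).\tag{12}$$
Throughout this step, $\alpha=O(1)$ and $\beta\le-b/20$. By (8) and (9), no old atom causes an update.

**Step 5: readiness.** For $a'=a+e_2/L$ and any $w$,
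$$a'\cdot w=\frac{\beta+(L\delta-\kappa)\alpha}{L\delta}.\tag{13}$$
Together with (10) and (12), this proves (4).

Let $p'$ and $n'$ be the vectors associated with $a'$ and the final state. By (11) and (13), $p'$ is proportional to $(O(b),1)$ in the present coordinates. Hence $w+0.9H'p'$ has coordinates $(b/10,-b/100)+o(b)$. There, every cluster score is at least $r+b/20$, and (8) applies to the earlier atoms.

Since $n'=n+(2/L,0)$, earlier atoms satisfy $z\cdot n'\ge z\cdot n$. For the cluster, $z_\xi\cdot n'=(1+\kappa\xi)/L-\xi\delta\ge1/(2L)$. Finally, $\|w\|=O(1/\delta)$ and $A_0\preceq A\preceq A_0+2NI$. All conditions therefore hold with $\Gamma=e^{3L}$. ∎

### B. The Seed

A *group* is a set of equally likely atoms.

**Lemma 2.** *Fix $\gamma$ and a regime. Let $L$ be large and $L\le H\le2L$. There are one or two groups of negatively labeled atoms, with first coordinates at least $1/(3L^2)$, and a vector $a=(1/2,h)$ with $0\le h\le0.35$, such that the following holds for all $\eta\in\mathcal H$.*

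*Suppose each group is drawn $\lceil L^9\rceil$ times before any later group appears, and these draws include each of its atoms. Then the resulting state is $(a,H,e^{\sqrt L})$-ready. In Regime B, the dimension is $\lceil L^4\rceil+1$, and readiness refers to an invariant coordinate plane.*

*Proof:* **Regime A.** Constants here may depend on $\eta$ and $\gamma$. Put $r=1/(\eta\gamma)$ and $c=L^{-2}$. The groups are $\{c(1,-2)\}$ and $\{c(4,0)\}$. By (P2), each atom reaches its threshold in $O(c^{-2})$ updates, with overshoot $O(c^2)$. Thus $\gamma I\preceq A\preceq O(1)I$.

After the first group, $cw=\frac r5(1,-2)+O(c^2)$. The second atom has score $\frac45r+O(c^2)<r$. Its updates move $w$ in the direction of $A^{-1}(1,0)$, which is $(4+\tau,2-2\tau)$. Here $\tau\in(0,1)$ is the ratio of the eigenvalues of $A$ after the first group, and it is bounded away from zero.

This motion raises the first atom's score monotonically, by a positive constant in total. It ends, up to $O(c^2)$, at a point $cw=r(1/4,-s)$ with $3/8\le s\le2/5$. We can therefore choose $h\in[0.3,0.35]$ with $a\cdot w=-H$.

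The final vector $A^{-1}(1,0)$ has the same direction as before. So $\|p\|=O(1)$, and the first coordinate of $p$ is at least a positive constant. Adding $0.9Hp$ changes the first atom's score by $O(1/L)$ and raises the second atom's score by $\Omega(1/L)$. Both atoms have $z\cdot n\ge c$, and $\|w\|=O(L^2)$. This proves readiness.

**Regime B.** Constants here depend only on $\gamma$. Let $m=\lceil L^4\rceil$. In $\mathbb R^{m+1}$, choose orthonormal vectors $f_1,\dots,f_m$ that are orthogonal to $(2,1,0,\dots,0)$ and have sum $\sqrt{m/5}\,(1,-2,0,\dots,0)$. They form one group.

The threshold is $1/(\eta\gamma)\le1/(2+2\gamma)$. Each $f_i$ therefore causes exactly one update, after which its score is $1/(1+\gamma)$. The resulting $w$ lies in the plane of the first two coordinates, and $A$ preserves that plane. Later updates on planar atoms stay in the plane, where each $f_i$ is scored as its projection $(1,-2)/\sqrt{5m}$.

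Choose $h=1/4+O(1/L)$ with $a\cdot w=-H$. Adding $0.9Hp$ changes each seed score by $O(1/L)$. Also $f_i\cdot n\ge2/\sqrt{5m}$ and $\|w\|=O(L^2)$. This proves readiness. ∎

### C. Proof of Theorem 1

*Proof:* **A chain of clusters.** Let $\psi(L)=e^{L^{3/4}/2}/(10L^2)$, and let $L_*$ be a sufficiently large constant. Given $L_1\ge L_*$, put $L_{k+1}=\psi(L_k)$. Take the seed and the vector $a_1$ from Lemma 2, with $H_1=(1+\varepsilon/40)L_1$. Cluster $k$ is $C(a_k,L_k,L_k^{-1/4})$, where $a_{k+1}=a_k+e_2/L_k$.

The second coordinates of the $a_k$ stay below $1/2$. All atoms lie in the unit ball, and the first coordinate vector separates them with margin $1/(3L_1^2)$.

Give cluster $k$ the quota $Q_k=\lceil e^{(1+\varepsilon/10)L_k}\rceil$ and the scale $L_k$. Give each seed group the quota $\lceil L_1^9\rceil$ and the scale $L_1$. The first seed group has mass $1/2$. A group with mass $\pi$, quota $Q$ and scale $L$ is followed by one with mass $\pi/(QL)$. Leftover mass is then added to the first group. By induction, the cluster masses satisfy
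$$\pi_1\ge e^{-\sqrt{L_1}},\qquad\pi_{k+1}\ge e^{-3L_k}\ge e^{-\sqrt{L_{k+1}}}.\tag{14}$$

For an infinite i.i.d. stream, let $E$ be the event that:

- each group fills its quota before any later group appears;
- each seed atom appears within its group's quota;
- the draws of each cluster $k$ are $L_k$-balanced.

For a group with scale $L$, the first requirement fails with probability at most $2/L$. The others fail with probability $O(1/L)$, by a union bound and Hoeffding's inequality. Thus $\Pr(E)\ge1-\varepsilon/2$. The event $E$ concerns only the stream, so it is common to all $\eta\in\mathcal H$.

On $E$, we apply Lemma 2 and then Lemma 1 inductively. Equation (4) gives
$$\frac{H_{k+1}}{L_{k+1}}=\frac{H_k}{L_k}\big(1+O(L_k^{-1/4})\big).$$
The sum $\sum_kL_k^{-1/4}$ tends to zero as $L_*$ grows. Hence $1\le H_k/L_k\le1+\varepsilon/20$ for all $k$, and each cluster finishes within its quota. Since $e^{3L_k}\le e^{\sqrt{L_{k+1}}}$, the induction continues.

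**Fitting the chain to $T$.** The function $\psi$ is continuous and increasing on $[L_*,\infty)$, with $\psi(L)\ge2L$. For large $T$, we can therefore choose $L_1\in[L_*,\psi(L_*)]$ and $k$ such that
$$L_k=(2+\varepsilon/2)\log\log T.$$
The margin is at least $\sigma=1/(3\psi(L_*)^2)$. Padding with zero coordinates makes $d$ independent of $T$.

Keep only the first $k$ clusters, all labeled negative. For the last of them, use $\vartheta=1-L_k^{-1/4}$. By (4), on $E$,
$$H_{k+1}\ge(\log T)^{1+\varepsilon/4-o(1)}\ge3\log T.$$

Append a final group consisting of the atom $a_{k+1}$, labeled positive, with mass $\pi^+=2(\log T)^{-2-\varepsilon}$. By (14), for large $T$,
$$\pi_k/(Q_kL_k)\ge(\log T)^{-2-0.8\varepsilon}\ge\pi^+.$$
So the bound on $\Pr(E)$ still holds. By Chebyshev's inequality, $T_p\ge\pi^+T/2$ with probability $1-o(1)$.

On $E$, the first positive example finds a state that is ready for $a_{k+1}$. By (P2), at most $T$ updates on this atom add $\lambda p$ to $w$, with $0\le\lambda\le1+\log T\le0.9H_{k+1}$. By (3), no old atom causes an update in the meantime.

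Every positive example up to round $T$ therefore has score at most $-\log T$. It is a mistake and has loss at least $\eta\gamma\log T$, for every $\rho>0$. ∎

### D. Proof of Theorem 2

*Proof:* Use the infinite chain above with $L_1=L_*$, and label all clusters positive. Their threshold $\rho/(\eta\gamma)$ is bounded on $\mathcal H$, so the same induction applies, with $L_*$ now depending also on $\rho$.

For $k\ge2$, let $T_k=\lfloor e^{L_k/2}\rfloor$. By Chebyshev's inequality, cluster $k$ is drawn at least $\pi_kT_k/2$ times in the first $T_k$ rounds, except with probability $4/(\pi_kT_k)$. By (14), these probabilities sum to at most $\varepsilon/2$.

On $E$, Lemma 1 shows that all these draws are false negatives. Finally,
$$\log(2/\pi_k)\le3L_{k-1}+1=O\big((\log L_k)^{4/3}\big)\le(\log\log T_k)^2 .$$
∎

### E. Proof of Theorem 3

*Proof:* Constants $C$ depend only on $\gamma$. Let $\mathbb E_t$ denote expectation given the first $t-1$ examples. Define
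$$F(v)=\mathbb E[r-z\cdot v]_+,\quad g_t=\mathbb E_t[\iota_tz_t],\quad q_t=\iota_tz_t^\top A_t^{-1}z_t,\quad\bar q_t=\mathbb E_tq_t.$$
Then $-g_t\in\partial F(w_t)$ and $u\cdot g_t\ge\sigma\mathbb E_t\iota_t$. Also $q_t\le1/\gamma$, and $\|g_t\|^2_{A_t^{-1}}\le\bar q_t$ by Jensen's inequality.

**Step 1: a summable error term.** We have $A_{t+1}\preceq(1+1/\gamma)A_t$. Jensen's inequality with $\|z_t\|\le1$, followed by convexity of $A\mapsto\mathrm{Tr}(A^{-1/3})$, gives
$$q_t^{4/3}\le C\iota_tz_t^\top A_{t+1}^{-4/3}z_t\le3C\big(\mathrm{Tr}(A_t^{-1/3})-\mathrm{Tr}(A_{t+1}^{-1/3})\big).$$
Consequently,
$$\sum_tq_t^{4/3}\le Cd.\tag{15}$$

**Step 2: the potential.** Let $N_t=1+\gamma+\sum_{i<t}\iota_i$. Then $A_t\preceq N_tI$ and $N_t\le(1+\gamma)t$. Put
$$s_t=\Big(\frac{\sigma}{6tN_t}\Big)^{1/3},\qquad\omega_t=s_t\sqrt{N_t}.$$
Thus $\|s_tu\|_{A_t}\le\omega_t\le Ct^{-1/6}$. Define
$$X_t(v)=\|w_t-s_tu-v\|_{A_t}^2+\omega_t^2,\qquad\Pi_t=\min_v\big[F(v)+X_t(v)^2\big]\ge0.$$

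Fix $t$. Let $v$ be the unique minimizer, and write $\zeta=w_t-s_tu-v$ and $X=X_t(v)$. Optimality gives $4XA_t\zeta\in\partial F(v)$. By monotonicity of subgradients,
$$D:=g_t\cdot(v-w_t)\ge4X\zeta^\top A_t(\zeta+s_tu)\ge2X(X-2\omega_t^2).\tag{16}$$
Minimizing $2X^2(X-2\omega_t^2)$ over $X\ge0$ shows that $XD\ge-3\omega_t^6$.

The Cauchy–Schwarz inequality gives $D\le\sqrt{2\bar q_tX}$. If $X\ge4\omega_t^2$, then (16) gives $D\ge X^2$. Hence in all cases
$$X\le4\omega_t^2+(2\bar q_t)^{1/3}\le C.\tag{17}$$

**Step 3: one round.** First update $w$ and $A$, keeping $v$, $s_t$ and $\omega_t$ fixed. This changes $X$ to
$$X^+=X+\iota_t\big[2z_t\cdot\zeta+(z_t\cdot\zeta)^2+z_t^\top A_{t+1}^{-1}z_t\big].$$
Since $\iota_t(z_t\cdot\zeta)^2\le q_tX$, we have $X^+\le C$ and
$$\mathbb E_t(X^+)^2\le X^2+4Xg_t\cdot\zeta+C\big(X\bar q_t+\mathbb E_tq_t^2\big).$$
By (17) and the inequalities of Young and Jensen, the last term is at most $C(t^{-4/3}+\mathbb E_tq_t^{4/3})$.

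For the middle term, use $g_t\cdot\zeta=-D-s_tu\cdot g_t$ and $X\ge\omega_t^2$:
$$4Xg_t\cdot\zeta\le12\omega_t^6-4\sigma\omega_t^2s_t\mathbb E_t\iota_t=\frac{\sigma^2N_t}{3t^2}-\frac{2\sigma^2}{3t}\mathbb E_t\iota_t .$$

Now replace $s_t,\omega_t$ by $s_{t+1},\omega_{t+1}$. This increases $\sqrt{X^+}$ by at most
$$|s_{t+1}-s_t|\sqrt{N_{t+1}}+|\omega_{t+1}-\omega_t|\le C\omega_t\Big(\frac1t+\frac{\iota_t}{N_t}\Big)\le C\big(t^{-7/6}+\iota_tN_t^{-7/6}\big).$$
Since $X^+\le C$, the increase in $(X^+)^2$ has the same order. Using $v$ as a candidate in $\Pi_{t+1}$, we obtain
$$\mathbb E_t\Pi_{t+1}\le\Pi_t+\frac{\sigma^2N_t}{3t^2}-\frac{2\sigma^2}{3t}\mathbb E_t\iota_t+C\,\mathbb E_t\big[q_t^{4/3}+t^{-7/6}+\iota_tN_t^{-7/6}\big].$$

**Step 4: summation.** The terms in the last bracket sum to at most $Cd$, by (15) and because $N_t$ increases by one at each update. Moreover,
$$\sum_{t\le T}\frac{N_t}{t^2}\le2(1+\gamma)+\sum_{t\le T}\frac{\iota_t}t,\qquad\Pi_1\le F(0)+C\le\frac{\max(1,\rho)}{\eta\gamma}+C.$$
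Summing over $t\le T$ and taking expectations therefore gives
$$\frac{\sigma^2}3\,\mathbb E\sum_{t\le T}\frac{\iota_t}t\le\frac{\max(1,\rho)}{\eta\gamma}+Cd.$$
Letting $T\to\infty$ proves the stated bound. In particular, $\sum_t\iota_t/t$ converges almost surely, and Kronecker's lemma gives $\sum_{t\le T}\iota_t=o(T)$. ∎
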